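\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal E}
\newcommand{\pto}{\overset{p}{\to}}

\title{\bf Sharp Signal Thresholds for Weight Consistency in Spatially Varying Coefficient Mallows Model Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhuang, Lv and Li (2026) average geographically weighted regressions with Mallows weights. They state that the weights concentrate on the quasi-correct models when the approximation error $\xi_F$ of the other models dominates $n^{1/2}$ and certain bandwidth and dimension terms. We determine how small $\xi_F$ may be when the bandwidths are cross-validated over a polynomial range. We assume a fixed candidate list containing the full model, bounded covariates independent of location, independent errors with all moments, twice differentiable coefficients, a compactly supported kernel, and a design density bounded above and below on a region satisfying a measure density condition. The answer depends on the shape of the region. For Lipschitz densities, the sharp worst-case threshold is $n^{2/5}$ on Lipschitz domains and $n^{2/(6-\kappa)}$ for a class of fractal boundaries of dimension $\kappa$. The lower bounds hold for every asymptotically optimal weight rule. Over all regions, the order $n^{1/2}$ suffices and no smaller order does. More precisely, every region has a sufficient threshold $r_n$ with $\sum_n(r_n/n)^2<\infty$, and every regularly growing sequence of polynomial order above $n^{2/5}$ that passes this test is the sharp threshold of some region. We also give a counterexample on the unit square to the weight consistency theorems of Zhuang, Lv and Li for prescribed bandwidths.
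\end{abstract}

\noindent{\it Keywords:} Boundary bias; Cross-validation; Lower bound; Mallows criterion; Spatially varying coefficient model.

\section{Introduction}

Spatial data are often collected on regions with irregular outlines, such as watersheds and coastal zones. The spatially varying coefficient model (SVCM) lets regression effects change across such a region. It is commonly fitted by geographically weighted regression (Brunsdon et al., 1998), which is local constant kernel least squares. Local constant fits have a larger bias near the boundary than in the interior (Fan and Gijbels, 1996; Wang et al., 2008).

Model averaging deals with uncertainty about which covariates to use. Building on Hansen (2007) and Zhu et al.\ (2019), Zhuang, Lv and Li (2026), henceforth ZLL, proposed spatially varying coefficient Mallows model averaging (SVMMA). Each candidate SVCM receives its own cross-validated bandwidth, and the fits are combined by a Mallows criterion. Their Theorems 3 and 4 treat the bandwidths as given. They state that the total weight of the quasi-correct models, those containing all active covariates, tends to one. The key assumption is their Condition 11, which for fixed dimensions reads
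\begin{equation}\label{zll}
(n^{1/2}+\underline h^{-2}+n\bar h^4)/\xi_F\pto0 .
\end{equation}
Here $\underline h$ and $\bar h$ are the smallest and largest bandwidths, and $\xi_F$ is the least squared approximation error attainable without the quasi-correct models.

Results of this kind are known for linear models (Zhang et al., 2020). For single-index models, Zou et al.\ (2021) also require $\xi_F$ to dominate $n^{1/2}$, and for general losses Yu et al.\ (2024) assume nonvanishing misspecification. In parametric problems the critical scale is $\xi_F\asymp1$ (Hjort and Claeskens, 2003). The recent lower bounds of Peng (2025, 2026) concern the risk of averaging rather than its weights. We know of no sharp threshold for the weights of kernel candidates. This article makes three contributions, under Conditions 1--5 of Section 3.

\begin{itemize}
\item We define a sequence $r_n$ from the sampling design and the kernel, and show that $\xi_F/r_n\to\infty$ gives weight consistency with cross-validated bandwidths. On designs that are regular in the sense of Section 3.2, an explicit model shows that this condition cannot be weakened. The same lower bound holds for every asymptotically optimal way of weighting these candidates.

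\item We describe the possible thresholds. Under an exterior disc condition and for a Lipschitz density, a boundary of dimension $\kappa$ gives $r_n\asymp n^{2/(6-\kappa)}$. Every design satisfies $\sum_n(r_n/n)^2<\infty$, and comb-shaped regions show that this series test is exact for regularly growing sequences of polynomial order above $n^{2/5}$. Consequently, a bound $\xi_F\gtrsim\xi_n$ guarantees consistency on all regions if and only if $\liminf\xi_n/n^{1/2}>0$.

\item For prescribed bandwidths, \eqref{zll} is not sufficient. We give an example on the unit square that meets all the assumptions of ZLL's Theorems 3 and 4, in which the weight of the only quasi-correct model tends to zero. We also prove a corrected sufficient condition.
\end{itemize}

Several ingredients are classical. The quantity $r_n/n$ is a risk bound for local constant smoothing. Its order $n^{-3/5}$ on smooth planar domains comes from the familiar boundary bias; see Zuo et al.\ (2025) for a recent lower bound. The design-free bound $O(n^{-1/2})$ is in Gy\"orfi et al.\ (2002, Chapter 5). Our treatment of cross-validation follows the pattern of H\"ardle and Marron (1985). Yang (2005) found a related conflict between identification and optimal estimation in model selection.

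Section 2 describes the procedure, and Section 3 states the general results. Section 4 treats the unit square, and Section 5 concludes. All proofs are in the Appendix.

\section{Methodology}

\subsection{Model Framework}

At locations $s_1,\dots,s_n$ in a compact region $D\subset\mathbb R^2$ we observe $X_i=(x_{i1},\dots,x_{ip})\T$ and
\begin{equation}
y_i=\mu_i+\epsilon_i,\qquad \mu_i=X_i\T\beta(s_i).
\end{equation}
Write $Y$, $\mu$ and $\epsilon$ for the corresponding $n$-vectors. Candidate $m\in\{1,\dots,M\}$ uses the subvector $X_{(m)i}$ indexed by a nonempty set $\mathcal A_m$ of size $p_m$. The first candidate is the full model, $\mathcal A_1=\{1,\dots,p\}$.

Let $k(t)=K(\|t\|_q)$, where $K$ is a kernel and $q\ge1$. With bandwidth $h$, candidate $m$ estimates its coefficients at $s$ by minimizing
\[
\sum_{j=1}^n(y_j-X_{(m)j}\T b)^2\,k\{(s_j-s)/h\}
\]
over $b$. The vector of fitted values is $P_{m,h}Y$. Let $\mathrm{CV}_m(h)$ be the sum of squared leave-one-out prediction errors. We call the bandwidths $h_1,\dots,h_M$ \emph{cross-validated} if each $h_m$ minimizes $\mathrm{CV}_m$ over the interval $I_n$ of Condition 5, and \emph{prescribed} if they are nonrandom points of $I_n$. All local Gram matrices are invertible with probability tending to one, and the estimators may be defined arbitrarily otherwise.

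\subsection{Model Averaging and Weight Choice Criterion}

For $w$ in the simplex $\mathcal H=\{w\in[0,1]^M:\sum_mw_m=1\}$, put $P(w)=\sum_mw_mP_{m,h_m}$. The loss and the Mallows criterion are
\[
L_n(w)=\|P(w)Y-\mu\|^2,\qquad C_n(w)=\|Y-P(w)Y\|^2+2\sigma^2\tr P(w).
\]
The feasible criterion $\widehat C_n$ replaces the error variance $\sigma^2$ by
\[
\widehat\sigma^2=\|Y-P_{1,h_1}Y\|^2/(n-\tr P_{1,h_1}).
\]
The SVMMA weights $\widehat w$ and $\widetilde w$ minimize $C_n$ and $\widehat C_n$ over $\mathcal H$. Throughout, $\check w$ stands for $\widehat w$, for $\widetilde w$, or for any random element of $\mathcal H$ that is asymptotically optimal in the sense that
\begin{equation}\label{opt}
L_n(\check w)\big/\inf_{w\in\mathcal H}L_n(w)\pto1 .
\end{equation}

Candidate $m$ is \emph{quasi-correct} if $\beta_j\equiv0$ on $D$ for all $j\notin\mathcal A_m$. We suppose that some candidate is not. Let $\tau(w)$ be the total weight of the quasi-correct candidates, and let $\check\tau=\tau(\check w)$. Define
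\[
\mu^*_{(m)i}=X_{(m)i}\T\{E(X_{(m)1}X_{(m)1}\T)\}^{-1}E(X_{(m)1}X_1\T)\beta(s_i),
\qquad
\xi_F=\inf_{\tau(w)=0}\Big\|\sum_mw_m\mu^*_{(m)}-\mu\Big\|^2 .
\]
Under Condition 2 below, this is the quantity $\xi_F$ of ZLL.

\section{Asymptotic Properties}

\subsection{Consistency of the Model Weights}

Let $B(s,h)$ be the Euclidean disc with centre $s$ and radius $h$, and let $|\cdot|$ denote Lebesgue measure when applied to sets. The dimension $p$, the candidate list and the distributions below do not depend on $n$.

\medskip
\noindent\textbf{Condition 1.} The $s_i$ are i.i.d.\ with a density $f$ that vanishes off $D$ and is bounded away from zero and infinity on $D$. For some $c>0$, $|D\cap B(s,h)|\ge ch^2$ for all $s\in D$ and $0<h\le1$.

\noindent\textbf{Condition 2.} The $X_i$ are i.i.d.\ and bounded, and $C_X=E(X_1X_1\T)$ is nonsingular. The $\epsilon_i$ are i.i.d.\ with mean zero, variance $\sigma^2>0$ and finite moments of all orders. Locations, covariates and errors are mutually independent.

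\noindent\textbf{Condition 3.} The function $\beta$ may depend on $n$. It is twice continuously differentiable on a fixed disc containing $D$, and its derivatives of orders $0$, $1$ and $2$ are bounded uniformly in $n$.

\noindent\textbf{Condition 4.} The function $k$ is nonnegative and Lipschitz, $k(0)>0$, and $k$ vanishes outside $B(0,1)$.

\noindent\textbf{Condition 5.} The bandwidth range is $I_n=[n^{-1/2+\eta},n^{-\eta}]$ for a fixed $0<\eta<1/8$.
\medskip

A pair $(D,f)$ satisfying Condition 1 is called a \emph{design}. The area bound is the standardness assumption of set estimation (Cuevas and Fraiman, 1997), and it allows very rough boundaries. Condition 2 is stronger than the moment assumptions of ZLL, who also allow growing dimensions. This restricts our sufficient conditions but does not weaken the lower bounds. Condition 3 lets omitted effects shrink with $n$, without which $\xi_F$ would be of order $n$. Condition 4 covers the bisquare kernel of ZLL's application. In Condition 5, $\eta$ may be arbitrarily small.

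For $s\in D$ and $0<h\le1$, define
\[
\pi_h(s,t)=\frac{k\{(t-s)/h\}}{\int k\{(z-s)/h\}f(z)\,dz},\qquad
d_h(s)=\int(t-s)\pi_h(s,t)f(t)\,dt .
\]
Thus $d_h(s)$ is the displacement from $s$ to the centroid of its kernel window. Put
\begin{equation}\label{rn}
\Lambda(h)=\int_D\|d_h(s)\|^2f(s)\,ds,\qquad
r_n=\inf_{0<h\le1}\{n\Lambda(h)+nh^4+h^{-2}\}.
\end{equation}
Since $\Lambda(h)\le h^2$, we have $n^{1/3}\le r_n\le3n^{1/2}$. For large $n$ the infimum may therefore be taken over $I_n$.

\begin{thm}\label{t1}
Assume Conditions 1--5. Let $\rho_n=r_n$ for cross-validated bandwidths, and let $\rho_n=\max_m\{n\Lambda(h_m)+nh_m^4+h_m^{-2}\}$ for prescribed bandwidths. Then
\[
(1-\check\tau)^2\xi_F=O_p(\rho_n)\qquad\text{and}\qquad L_n(\check w)=O_p(\rho_n).
\]
In particular, $\check\tau\pto1$ whenever $\rho_n/\xi_F\pto0$.
\end{thm}

\begin{remark}
For prescribed bandwidths, Theorem \ref{t1} replaces the term $n^{1/2}$ in \eqref{zll} by $n\max_m\Lambda(h_m)$. Theorem \ref{t6} shows that the new term cannot be omitted.
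\end{remark}

\subsection{A Matching Lower Bound}

Call a design \emph{regular} if $\Lambda(h)\asymp\phi(h)$ as $h\to0$, for a continuous function $\phi$ such that $\phi(h)\ge h^4$ and $\phi(h)/h$ is nondecreasing. Section 3.3 gives many regular designs.

Fix $p\ge3$ and a sequence $0<\xi_n\le n$. Let $x_{i1}=1$, let $x_{i2},\dots,x_{ip}$ be independent symmetric signs, and let $\epsilon_i\sim N(0,1)$. For $s=(s^{(1)},s^{(2)})$, take
\begin{equation}\label{ex}
\begin{gathered}
\beta(s)=(s^{(1)},s^{(2)},\theta_n,\dots,\theta_n)\T,\qquad (p-2)n\theta_n^2=\xi_n,\\
M=2,\qquad \mathcal A_1=\{1,\dots,p\},\qquad \mathcal A_2=\{1,2\}.
\end{gathered}
\end{equation}
Only the first candidate is quasi-correct, and $\xi_F/\xi_n\pto1$ by the law of large numbers.

\begin{thm}\label{t2}
Consider model \eqref{ex} on a regular design, under Conditions 4--5 and with cross-validated bandwidths. Then $\check\tau\pto1$ if and only if $\xi_n/r_n\to\infty$. Moreover, along any subsequence on which $\xi_n\le Ar_n$ for a constant $A$,
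\begin{equation}\label{low}
\check\tau\le\min\left[\max\Big\{\frac12,\frac{A}{A+c_0}\Big\},\ \frac{C_0(1+A)^{1/2}}{p^{1/6}}\right]+o_p(1),
\end{equation}
where $c_0,C_0>0$ depend only on the design and the kernel.
\end{thm}

\begin{remark}
By Theorems \ref{t1} and \ref{t2}, $r_n$ is the sharp worst-case threshold of a regular design. In model \eqref{ex}, $n^{-1}\sum_ix_{i3}y_i=\theta_n+O_p(n^{-1/2})$, so the omitted effect can be detected as soon as $\xi_n\to\infty$. The obstruction is that the loss-minimizing weights themselves stay away from the correct model. No other weight criterion can remove it while keeping \eqref{opt}.
\end{remark}

\subsection{Dependence of the Threshold on the Region}

Let $\mathcal N(h)$ be the largest number of points of $\partial D$ at mutual distances at least $h$.

\begin{thm}\label{t3}
Assume Conditions 1 and 4, and let $f$ be Lipschitz on $D$. Suppose that, for some $c_1>0$, the set $B(z,t)\setminus D$ contains a disc of radius $c_1t$ for all $z\in\partial D$ and $0<t\le1$. If $\mathcal N(h)\asymp h^{-\kappa}$ with $1\le\kappa<2$, then $\Lambda(h)\asymp h^{4-\kappa}$. The design is regular, and
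\[
r_n\asymp n^{2/(6-\kappa)} .
\]
\end{thm}

Lipschitz domains have $\kappa=1$ and threshold $n^{2/5}$. The von Koch snowflake satisfies the geometric assumptions with $\kappa=\log4/\log3$ (Lachi\`eze-Rey and Vega, 2015, Section 1), so its threshold is $n^{0.422\ldots}$.

We next consider all designs. Call $a:[1,\infty)\to(0,\infty)$ a \emph{rate function} if $a(x)x^{-2/3}$ is nonincreasing and $a(x)x^{-\alpha}$ is nondecreasing for some $\alpha>2/5$.

\begin{thm}\label{t4}
Assume Condition 4.
\begin{enumerate}
\item[(i)] Every design satisfies $\sum_{n\ge1}(r_n/n)^2<\infty$ and $r_n=o(n^{1/2})$.
\item[(ii)] Let $a$ be a rate function with $\sum_{n\ge1}\{a(n)/n\}^2<\infty$. Then there is a compact connected region on which the uniform density is a regular design with $r_n\asymp a(n)$.
\end{enumerate}
\end{thm}

\begin{corollary}\label{c1}
Consider designs and models satisfying Conditions 1--5, with cross-validated bandwidths. Let $0<\xi_n\le n$.
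\begin{enumerate}
\item[(i)] The condition $\xi_n/\xi_F=O_p(1)$ implies $\check\tau\pto1$ for every design and model if and only if $\liminf_n\xi_n/n^{1/2}>0$.
\item[(ii)] Suppose that $\xi_n\asymp a(n)$ for a rate function $a$, and that $\sum_n(\xi_n/n)^2<\infty$. Then for each $\delta>0$ there are a design and a model with $\xi_F/\xi_n\pto1$ and $\Pr(\check\tau\le\delta)\to1$.
\item[(iii)] If $\sum_n(\xi_n/n)^2=\infty$, then for every design and model with $\xi_n/\xi_F=O_p(1)$, we have $\check\tau\pto1$ along a subsequence.
\end{enumerate}
\end{corollary}

\begin{remark}
The regions in Corollary \ref{c1} do not change with $n$. For example, let $\xi_F\asymp n^{1/2}(\log n)^{-c}$. For $c=0$ the weights are consistent on every design. For each $c>0$ they are inconsistent on some design. They can stay bounded away from one for all large $n$ exactly when $c>1/2$.
\end{remark}

\section{Examples on the Unit Square}

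In this section the design is uniform on $[0,1]^2$, and Conditions 4--5 hold. Here the correct model can lose all of its weight.

\begin{thm}\label{t5}
For every $A>0$ there is $p_0$ with the following property. In model \eqref{ex} with $p\ge p_0$, $\xi_n\le An^{2/5}$ and cross-validated bandwidths, $\check\tau\pto0$.
\end{thm}

For the second example, keep the covariates and errors of model \eqref{ex}, and normalize $k$ to have integral one. Take
\begin{equation}\label{ex2}
\begin{gathered}
\beta(s)=(s^{(1)},s^{(2)},\beta_3,\dots,\beta_p)\T,\qquad \mathcal A_1=\{1,\dots,p\},\qquad \mathcal A_2=\{1,\dots,p-1\},\\
h_1=n^{-1/8},\qquad h_2=n^{-1/5},
\end{gathered}
\end{equation}
where $\beta_3,\dots,\beta_p$ are positive and constant in space. Then $\xi_F=n\beta_p^2$.

\begin{thm}\label{t6}
Both of the following versions of \eqref{ex2} satisfy Conditions 3--6 and 9--11 of ZLL.
\begin{enumerate}
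\item[(i)] If $p\ge3$ and $\beta_3,\dots,\beta_{p-1}$ are fixed and $\beta_p=n^{-1/5}$, then $\tau(\widehat w)\pto0$ and $\tau(\widetilde w)\pto0$.
\item[(ii)] There are constants $\beta_3,\beta_4,\dots$, not depending on $n$, and dimensions $p=p(n)\le\log n$ such that $\tau(\widehat w)\pto0$ and $\tau(\widetilde w)\pto0$ along a subsequence.
\end{enumerate}
\end{thm}

\begin{remark}
Theorems 3 and 4 of ZLL therefore do not hold as stated. Their Lemma 3 derives a bias of order $h^2$ from an interior expansion, and their equation (A.66) applies it at every sampled location. About $nh$ locations lie close enough to the boundary to have bias of order $h$. These contribute $nh^3$ to the loss, a term absent from \eqref{zll}.
\end{remark}

\section{Concluding Remarks}

Under Conditions 1--5 and with cross-validated bandwidths, the order $n^{1/2}$ in the condition of ZLL is the best one that is valid on all regions. On a given regular design it can be lowered to $r_n$ and no further.

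Three questions remain open. First, Theorem \ref{t1} is proved only for fixed $p$ and $M$, compactly supported kernels and covariates independent of location. Second, we do not determine the sharp threshold of a design that is not regular. Third, our lower bounds use local constant fits with a separate bandwidth for each candidate. Local linear fits or a shared bandwidth may have smaller thresholds.

\appendix
\section*{Appendix: Proofs of Theorems and Corollary}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We fix notation and prove four lemmas. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $h$. By Conditions 1 and 4, for $s\in D$ and $h\le1$,
\begin{equation}\label{pi}
ch^{-2}1\{\|t-s\|\le ch\}\le\pi_h(s,t)\le Ch^{-2}1\{\|t-s\|\le h\}.
\end{equation}
Write $\|\cdot\|_f$ for the norm of $L^2(f)$, and define
\[
T_hg(s)=\int\pi_h(s,t)g(t)f(t)\,dt,\qquad
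v(h,h')=\iint\pi_h(s,t)\pi_{h'}(s,t)f(s)f(t)\,ds\,dt .
\]
By \eqref{pi} and Condition 1, $v(h):=v(h,h)\asymp h^{-2}$.

Put $Z_i=C_X^{-1/2}X_i$ and $b=C_X^{1/2}\beta$. Let $Q_m$ be the orthogonal projection onto the image under $C_X^{1/2}$ of the vectors supported on $\mathcal A_m$. Candidate $m$ is local least squares on $Z_i$ with the coefficient restricted to the range of $Q_m$, and $\mu^*_{(m)i}=Z_i\T Q_mb(s_i)$. Define
\[
\gamma_m=(I-Q_m)b,\qquad g_m=n^{1/2}\|\gamma_m\|_f,\qquad u_{m,h}=T_hQ_mb-b .
\]
We compare the error vector $e_{m,h}=P_{m,h}Y-\mu$ with the nonrandom element
\[
\cE_{m,h}=(n^{1/2}u_{m,h},\ \sigma\pi_hQ_m)
\]
of the Hilbert space $L^2(f;\mathbb R^p)\oplus L^2(f\otimes f;\mathbb R^{p\times p})$, where matrices carry the Frobenius norm $\|\cdot\|_F$. Thus
\[
\langle\cE_{m,h},\cE_{l,h'}\rangle=n\langle u_{m,h},u_{l,h'}\rangle_f+\sigma^2\tr(Q_mQ_l)\,v(h,h').
\]
Since $u_{m,h}=(T_h-I)Q_mb-\gamma_m$ is a pointwise orthogonal decomposition,
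\begin{equation}\label{R}
R_m(h):=\|\cE_{m,h}\|^2=g_m^2+S_m(h),\qquad S_m(h)=n\|(T_h-I)Q_mb\|_f^2+\sigma^2p_mv(h).
\end{equation}
In particular, $R_m(h)\ge ch^{-2}\ge cn^{2\eta}$ on $I_n$.

\begin{lem}\label{l1}
Assume Conditions 1--5, and let $\varepsilon_n=n^{-\eta/2}$. With probability tending to one, for all $m,l$ and all $h,h'\in I_n$,
\begin{gather}
|e_{m,h}\T e_{l,h'}-\langle\cE_{m,h},\cE_{l,h'}\rangle|\le\varepsilon_n\{R_m(h)R_l(h')\}^{1/2},\label{gram}\\
|\mathrm{CV}_m(h)-\|\epsilon\|^2-R_m(h)|\le\varepsilon_nR_m(h),\label{cv}\\
|\epsilon\T e_{m,h}-\sigma^2\tr P_{m,h}|\le n^\eta R_m(h)^{1/2},\qquad |\tr P_{m,h}|\le Ch^{-2}.\label{cross}
\end{gather}
\end{lem}

\begin{proof}
Write $U\prec V$ if, for all $c',c''>0$, we have $\Pr(\|U\|>n^{c'}V)\le n^{-c''}$ for large $n$, uniformly in the indices and in nonrandom bandwidths from $I_n$. Such bounds may be multiplied, and summed over polynomially many indices.

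By Bernstein's inequality, a sum of independent centred terms, each bounded by $V_1$ and with total variance at most $V_2$, is $\prec V_1+V_2^{1/2}$. By Theorem 2 of Whittle (1960), for a fixed vector $z$, a fixed matrix $W$ and every integer $G\ge1$,
\[
E|z\T\epsilon|^{2G}\le C_G\|z\|^{2G},\qquad E|\epsilon\T W\epsilon-\sigma^2\tr W|^{2G}\le C_G\|W\|_F^{2G}.
\]
Hence, for $z$ and $W$ independent of $\epsilon$,
\begin{equation}\label{wh}
z\T\epsilon\prec\|z\|,\qquad \epsilon\T W\epsilon-\sigma^2\tr W\prec\|W\|_F .
\end{equation}

\emph{Step 1: linearization.} Fix $m$ and $h$ and drop them from the notation. Put $\delta=(nh^2)^{-1/2}\le n^{-\eta}$ and $\pi_{ij}=\pi_h(s_i,s_j)/n$. By \eqref{pi}, $\pi_{ij}\le C\delta^21\{\|s_i-s_j\|\le h\}$. Bernstein's inequality then shows that all row and column sums of $(\pi_{ij})$ are $\prec1$.

We treat the ordinary and leave-one-out fits together. Let $\sum'$ run over all $j$ in the first case and over $j\ne i$ in the second. Define
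\begin{gather*}
J_i=\sum\nolimits'\pi_{ij}QZ_jZ_j\T Q,\qquad U_i=\sum\nolimits'\pi_{ij}QZ_j\epsilon_j,\\
W_i=\sum\nolimits'\pi_{ij}QZ_jZ_j\T\{b(s_j)-T_hQb(s_i)\}.
\end{gather*}
With the inverse taken on the range of $Q$, the normal equations give
\[
e_i=Z_i\T u(s_i)+Z_i\T J_i^{-1}(W_i+U_i).
\]
Given $s_i$, the terms with $j\ne i$ are independent and are nonzero with probability at most $Ch^2$. Those of $J_i$ have mean $Q/n$ and norm at most $C\delta^2$. Those of $W_i$ have mean zero and norm at most $C\delta^2(\|u(s_i)\|+h)$. The terms with $j=i$ obey the same norm bounds. Bernstein's inequality and \eqref{wh} yield
\[
J_i-Q\prec\delta,\qquad W_i\prec\delta(\|u(s_i)\|+h),\qquad U_i\prec\delta .
\]
Therefore, in both cases, $e=\zeta+N\epsilon+\chi$, where
\[
\zeta_i=Z_i\T u(s_i),\qquad N_{ij}=\pi_{ij}Z_i\T QZ_j1\{j\ne i\},\qquad \chi_i\prec\delta(\|u(s_i)\|+h+\delta).
\]
Since $u$ is bounded, $\sum_i\|u(s_i)\|^2\prec1+n\|u\|_f^2\le CR$. Also $n\delta^2=h^{-2}\le CR$. The squared operator norm of a matrix is at most the product of its largest absolute row and column sums. It follows that
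\begin{equation}\label{parts}
\|\zeta\|+\|N\epsilon\|+\|N\|_F\prec R^{1/2},\qquad \|N\|_{\rm op}\prec1,\qquad \|\chi\|\prec n^{-\eta}R^{1/2}.
\end{equation}

\emph{Step 2: inner products.} Use primes for the quantities belonging to $(l,h')$, and assume $h\le h'$. By Bernstein's inequality, \eqref{wh} and \eqref{parts}, each of
\[
\zeta\T\zeta'-n\langle u,u'\rangle_f,\qquad \zeta\T N'\epsilon,\qquad (\zeta')\T N\epsilon,\qquad \epsilon\T N\T N'\epsilon-\sigma^2\tr(N\T N')
\]
is $\prec R^{1/2}+(R')^{1/2}\le Cn^{-\eta}(RR')^{1/2}$.

It remains to evaluate $\tr(N\T N')=\sum_i\sum_{j\ne i}N_{ij}N'_{ij}$. Given $(s_i,Z_i)$, the inner terms are independent, bounded by $C(\delta\delta')^2$, and nonzero with probability at most $Ch^2$. So the inner sum differs by $\prec\delta(\delta')^2$ from its conditional mean
\[
\frac{n-1}{n^2}\,Z_i\T QQ'Z_i\int\pi_h(s_i,t)\pi_{h'}(s_i,t)f(t)\,dt .
\]
These means are i.i.d.\ in $i$ and bounded by $C(\delta')^2$. A second use of Bernstein's inequality gives
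\[
\tr(N\T N')-\tr(QQ')v(h,h')\prec n\delta(\delta')^2+n^{1/2}(\delta')^2\le2n^{-\eta}/(hh').
\]
Together with \eqref{parts}, this proves $e\T e'-\langle\cE,\cE'\rangle\prec n^{-\eta}(RR')^{1/2}$ for both kinds of fit.

\emph{Step 3: cross terms.} Let $P$ be the smoother matrix of either fit, so that $e=(P-I)\mu+P\epsilon$. If $\max_i\|J_i-Q\|\le1/2$, then $|P_{ij}|\le C\pi_{ij}$. Hence $|\tr P|\le Ch^{-2}$ and $\|P\|_F\prec R^{1/2}$. Step 1 with the errors set to zero gives $\|(P-I)\mu\|\prec R^{1/2}$. By \eqref{wh},
\[
\epsilon\T e-\sigma^2\tr P\prec R^{1/2}.
\]
For the leave-one-out fit, $\tr P=0$ and $\mathrm{CV}-\|\epsilon\|^2=\|e\|^2-2\epsilon\T e$. Thus $\mathrm{CV}-\|\epsilon\|^2-R\prec n^{-\eta}R$.

\emph{Step 4: uniformity.} Take a grid in $I_n$ of mesh $n^{-A}$. By a union bound, with probability tending to one the three approximation bounds hold on the grid with half their right sides. In addition, $\max_i\|J_i-Q\|\le1/4$ on the grid and $\max_i|\epsilon_i|\le n$.

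The function $\pi_h(s,t)$ is Lipschitz in $h\in I_n$ with constant $Cn^{3/2}$. For large $A$ we therefore have $\max_i\|J_i-Q\|\le1/2$ throughout $I_n$, which gives the trace bound. All quantities in \eqref{gram}--\eqref{cross} are then Lipschitz in the bandwidths with constant at most $n^C$, where $C$ does not depend on $A$. Taking $A>C+1$ completes the proof.
\end{proof}

For the bandwidths in use, write $\cE(w)=\sum_mw_m\cE_{m,h_m}$ and $g(w)=\sum_mw_mg_m$. By \eqref{cv}, cross-validated bandwidths satisfy
\begin{equation}\label{cvopt}
R_m(h_m)\le(1+3\varepsilon_n)\min_{h\in I_n}R_m(h)
\end{equation}
with probability tending to one. From now on, inequalities between random quantities are understood to hold with probability tending to one.

\begin{lem}\label{l2}
Under the assumptions of Theorem \ref{t1},
\begin{equation}\label{S}
S_m(h_m)\le C\rho_n+3\varepsilon_ng_m^2 .
\end{equation}
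Moreover, uniformly in $w\in\mathcal H$, each of $L_n(w)$, $C_n(w)-\|\epsilon\|^2$ and $\widehat C_n(w)-\|\epsilon\|^2$ equals
\[
\|\cE(w)\|^2+o_p(1)\{g(w)^2+\rho_n\}.
\]
\end{lem}

\begin{proof}
Taylor's theorem gives $\|(T_h-I)Q_mb(s)\|\le C(\|d_h(s)\|+h^2)$. Hence
\[
S_m(h)\le C\{n\Lambda(h)+nh^4+h^{-2}\}.
\]
This gives \eqref{S} directly for prescribed bandwidths, and through \eqref{cvopt} for cross-validated ones. Consequently
\[
\bar R(w):=\Big\{\sum_mw_mR_m(h_m)^{1/2}\Big\}^2\le C\{g(w)^2+\rho_n\}.
\]
By \eqref{gram}, $|L_n(w)-\|\cE(w)\|^2|\le\varepsilon_n\bar R(w)$. By \eqref{cross},
\[
|C_n(w)-\|\epsilon\|^2-L_n(w)|=2\Big|\sum_mw_m(\epsilon\T e_{m,h_m}-\sigma^2\tr P_{m,h_m})\Big|\le2n^\eta\bar R(w)^{1/2}.
\]
This is of the required order because $n^{2\eta}=o(n^{1/3})$ and $\rho_n\ge n^{1/3}$.

Finally, $\widehat C_n(w)-C_n(w)=2(\widehat\sigma^2-\sigma^2)\tr P(w)$. Since $g_1=0$, we have $R_1(h_1)\le C\rho_n$. Expanding $\|\epsilon-e_{1,h_1}\|^2$ and using Lemma \ref{l1} gives
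\[
\widehat\sigma^2-\sigma^2=O_p(n^{-1/2}+\rho_n/n).
\]
For prescribed bandwidths this is $o_p(1)$, and $|\tr P(w)|\le C\rho_n$. For cross-validated bandwidths it is $O_p(n^{-1/2})$, and
\[
|\tr P(w)|\le C\sum_mw_mh_m^{-2}\le Cn^{1/2-\eta}\bar R(w)^{1/2}.
\]
In both cases the difference is of the required order.
\end{proof}

The next lemma says that omitted effects cannot cancel under nonnegative weights. It is a case of the scaled projection bound of Stewart (1989) and Todd (1990). We include a short proof.

\begin{lem}\label{l3}
There is $c>0$, depending only on $Q_1,\dots,Q_M$, such that $n^{1/2}\|\sum_mw_m\gamma_m\|_f\ge cg(w)$ for all $w\in\mathcal H$.
\end{lem}

\begin{proof}
Stack the matrices $I-Q_m$ into an $Mp\times p$ matrix $W$. For $x\in\mathbb R^p$, consider the closed cone of vectors $z$ such that, for each $j$, either $z_j=0$ or $z_j(Wx)_j>0$. If $z$ lies in this cone and $W\T z=0$, then $z\T Wx=0$, so $z=0$. Only finitely many such cones occur. By compactness, $\|W\T z\|\ge c\|z\|$ on all of them.

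Take $x=b(s)$ and $z=(w_m\gamma_m(s))_{m\le M}$. Then
\[
\Big\|\sum_mw_m\gamma_m(s)\Big\|^2\ge c^2\sum_mw_m^2\|\gamma_m(s)\|^2 .
\]
Integrate against $f$ and apply the Cauchy--Schwarz inequality to the sum over $m$.
\end{proof}

\begin{lem}\label{l4}
Under Conditions 1 and 4 there are $\Gamma\ge3$ and $c>0$ with the following property for all $h\le1$. Let $z\in D$, let $\nu$ be a unit vector, and suppose that the open disc with centre $z-\Gamma h\nu$ and radius $\Gamma h$ misses $D$. Then $\nu\T d_h(s)\ge ch$ for all $s\in D\cap B(z,h/\Gamma)$. If there are $N$ such points $z$ at mutual distances at least $h$, then $\Lambda(h)\ge cNh^4$.
\end{lem}

\begin{proof}
Every $t\in D$ satisfies $\nu\T(t-z)\ge-\|t-z\|^2/(2\Gamma h)$. Draw $t$ from the density $\pi_h(s,\cdot)f$, and put $V=\nu\T(t-s)/h$. Since $\|t-z\|\le2h$, we have $V\ge-3/\Gamma$. By \eqref{pi}, the density of $V$ is bounded by a constant $C_1$ that does not depend on $\Gamma$. Hence $EV\ge-3/\Gamma+1/(2C_1)$.

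With $\Gamma=\max(3,12C_1)$ we get $\nu\T d_h(s)=hEV\ge h/(4C_1)$. The $N$ sets $D\cap B(z,h/\Gamma)$ are disjoint and each has area at least $ch^2$, which gives the last claim.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t1}}

The distance from $\cE_{m,h}$ to $(-n^{1/2}\gamma_m,0)$ is $S_m(h)^{1/2}$. By Lemma \ref{l3} and \eqref{S},
\[
\|\cE(w)\|\ge n^{1/2}\Big\|\sum_mw_m\gamma_m\Big\|_f-\sum_mw_mS_m(h_m)^{1/2}\ge cg(w)-C\rho_n^{1/2}.
\]
So each of the three functions in Lemma \ref{l2} lies between $cg(w)^2-C\rho_n$ and $Cg(w)^2+C\rho_n$. Comparison with $w=(1,0,\dots,0)\T$, where $g(w)=0$, gives $g(\check w)^2\le C\rho_n$ for each choice of $\check w$. Hence $L_n(\check w)\le C\rho_n$.

Let $l$ minimize $g_m$ over the candidates that are not quasi-correct. Then $g(\check w)\ge(1-\check\tau)g_l$. Also $\xi_F\le\|\mu^*_{(l)}-\mu\|^2$, and the right side has expectation $g_l^2$. Markov's inequality gives $(1-\check\tau)^2\xi_F=O_p(\rho_n)$. \qed

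\medskip
\noindent\textbf{Proof of Theorem \ref{t2}}

Sufficiency follows from Theorem \ref{t1}, and necessity follows from \eqref{low}. To prove \eqref{low}, work along a subsequence with $\xi_n\le Ar_n$. In this proof $c$ and $C$ do not depend on $p$ or $A$.

Here $C_X=I$ and $\sigma=1$. The operator $T_h$ preserves constants, and the first two coordinates of $(T_h-I)\beta$ form the vector $d_h$. Therefore
\begin{equation}\label{R12}
R_1(h)=n\Lambda(h)+pv(h),\qquad R_2(h)=\xi_n+n\Lambda(h)+2v(h).
\end{equation}

For $j\in\{1,p\}$ and large $n$, let $t_j$ solve $n\phi(t_j)=jt_j^{-2}$. Since $\phi$ is increasing and $\phi(h)\ge h^4$, we have $r_n\asymp t_1^{-2}$. Since $\phi(h)/h$ is nondecreasing, $t_1\le t_p\le p^{1/3}t_1$. In particular, $t_p\in I_n$ for large $n$. By \eqref{cvopt},
\[
cn\phi(h_1)\le R_1(h_1)\le2R_1(t_p)\le Cn\phi(t_p).
\]
The monotonicity of $\phi(h)/h$ now gives $h_1\le Ct_p$. Hence
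\begin{equation}\label{V}
V:=(p-2)v(h_1)\ge cp^{1/3}r_n .
\end{equation}

For $m=1,2$, let $F_m=(n^{1/2}(T_{h_m}-I)Q_2\beta,\ \pi_{h_m}Q_2)$. This is the part of $\cE_{m,h_m}$ that belongs to the first two covariates, and $\|F_m\|^2=R_2(h_m)-\xi_n$. For $w=(\tau,1-\tau)\T$, orthogonality gives
\[
G(\tau):=\|\cE(w)\|^2=\|\tau F_1+(1-\tau)F_2\|^2+\tau^2V+(1-\tau)^2\xi_n .
\]
With $H=\|F_1-F_2\|^2$, this quadratic has leading coefficient $\xi_n+H+V$ and minimizer
\begin{equation}\label{star}
\tau^*=\frac{\xi_n+\|F_2\|^2-\langle F_1,F_2\rangle}{\xi_n+H+V}
=\frac{\xi_n+(H+\|F_2\|^2-\|F_1\|^2)/2}{\xi_n+H+V}.
\end{equation}
Since $g(w)^2\le Ar_n$, Lemma \ref{l2} gives $G(\check\tau)\le\min_{[0,1]}G+o_p(r_n)$. By \eqref{V}, $\check\tau$ is therefore within $o_p(1)$ of the projection of $\tau^*$ onto $[0,1]$.

By \eqref{cvopt}, $R_2(h_2)\le(1+3\varepsilon_n)R_2(h_1)$, and $R_2(h_1)\le\xi_n+R_1(h_1)=O_p(r_n)$. So $\|F_2\|^2\le\|F_1\|^2+o_p(r_n)$, and
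\[
\tau^*\le\frac{\xi_n+H/2}{\xi_n+V+H}+o_p(1)\le\max\Big\{\frac12,\frac{\xi_n}{\xi_n+V}\Big\}+o_p(1).
\]
With \eqref{V}, this gives the first bound in \eqref{low}. The second follows from \eqref{V} and
\[
\check\tau^2V\le G(\check\tau)\le R_2(h_2)+o_p(r_n)\le C(1+A)r_n .
\]
This completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}}

If $B(s,h)\subset D$, then $\|d_h(s)\|\le Ch^2$, because $k$ is even and $f$ is Lipschitz. The other points of $D$ lie within $h$ of $\partial D$. They have total area at most $Ch^2\mathcal N(h)$, and $\|d_h\|\le h$ there. Hence $\Lambda(h)\le Ch^{4-\kappa}$.

For the lower bound, let $h$ be small and put $t=\Gamma h/c_1$. Choose $\mathcal N(5t)$ boundary points at mutual distances at least $5t$. For each such point $z$, let $y$ be the centre of a disc of radius $\Gamma h$ in $B(z,t)\setminus D$. Let $z'$ be a point of $D$ nearest to $y$, so that $\Gamma h\le\|z'-y\|\le t$.

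The open disc with centre $y$ and radius $\|z'-y\|$ misses $D$. Hence $z'$ satisfies the hypothesis of Lemma \ref{l4} with $\nu=(z'-y)/\|z'-y\|$. Since $\|z'-z\|\le2t$, the points $z'$ are at mutual distances at least $t\ge h$. Thus $\Lambda(h)\ge ch^4\mathcal N(5t)\ge ch^{4-\kappa}$.

The design is regular with $\phi(h)=h^{4-\kappa}$. Balancing $nh^{4-\kappa}$ and $h^{-2}$ gives the order of $r_n$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t4}}

Put $\psi(t)=tk(t)$ and $\Psi_hg(s)=\int\psi(t)g(s+ht)\,dt$. By Conditions 1 and 4, $\|d_h(s)\|\le Ch\|\Psi_hf(s)\|$ on $D$. With $\|\cdot\|_2$ the norm of $L^2(\mathbb R^2)$, this gives
\begin{equation}\label{LP}
\Lambda(h)\le Ch^2\|\Psi_hf\|_2^2 .
\end{equation}

(i) The function $\psi$ is odd, Lipschitz and compactly supported. Its Fourier transform at frequency $z$ is therefore bounded by $C\min(\|z\|,\|z\|^{-1})$. Plancherel's theorem gives $\sum_{j\ge0}\|\Psi_{2^{-j}}f\|_2^2\le C\|f\|_2^2$, which is the standard $L^2$ Littlewood--Paley estimate (Stein, 1970). By \eqref{LP}, the numbers $\lambda_j=4^j\Lambda(2^{-j})+4^{-j}$ are summable.

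Taking $h=2^{-j}$ in \eqref{rn} gives $r_n\le n4^{-j}\lambda_j+4^j$. So $r_n>2\cdot4^j$ forces $n>16^j/\lambda_j$. Considering the largest such $j$, if there is one, we obtain
\[
r_n^2\le4+64\sum_{j\ge0}16^j\,1\{n>16^j/\lambda_j\}.
\]
Since $\sum_{n>x}n^{-2}\le2/x$ for $x>0$, it follows that $\sum_n(r_n/n)^2\le8+128\sum_j\lambda_j<\infty$. As $r_n$ is nondecreasing, $r_n^2/n\le\sum_{l\ge n}(r_l/l)^2\to0$.

(ii) \emph{Step 1: the target function.} We may assume $a(1)=1$ and $\alpha<1/2$. The function $a$ is continuous, strictly increasing and unbounded. Define $\omega$ on $(0,1]$ by
\[
\omega(h)=a(x)^2/x\qquad\text{for }h=a(x)^{-1/2},
\]
and put $\vartheta=2/\alpha-4\in(0,1)$. Since $h\omega(h)=a(x)^{3/2}/x$ and $h^{-\vartheta}\omega(h)=a(x)^{1/\alpha}/x$,
\begin{equation}\label{om}
h\omega(h)\text{ is nondecreasing},\qquad h^{-\vartheta}\omega(h)\text{ is nonincreasing},\qquad \omega(h)\ge h .
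\end{equation}
If $a(x_j)=4^j$, then $x_{j+1}\ge8x_j$, and so
\[
\omega(2^{-j})=16^j/x_j\le2\int_{x_j}^{x_{j+1}}a(x)^2x^{-2}\,dx .
\]
Thus $\sum_j\omega(2^{-j})<\infty$.

It suffices to construct a design with $\Lambda(h)\asymp\phi(h):=h^2\omega(h)$. Such a design is regular by \eqref{om}. The equation $n\phi(h)=h^{-2}$ has the solution $h=a(n)^{-1/2}$, so $r_n\asymp a(n)$.

\emph{Step 2: the region.} Let $N_j=\lceil2^j\omega(2^{-j})\rceil$, so that $1\le N_j\le2^{j+1}\omega(2^{-j})$. Starting at $0$ and moving right, lay down for $j=0,1,2,\dots$ a run of $N_j$ cells of generation $j$. Each cell is a closed interval of length $2^{-j}$, called a tooth, followed by an open gap of the same length. The total length $\ell$ is finite. Let $\mathcal T$ be the union of the teeth and $\{\ell\}$, and set
\[
D=([0,\ell]\times[-1,0])\cup(\mathcal T\times[0,1]).
\]
This set is compact and connected. Let $f$ be uniform on it.

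For Condition 1 it is enough to show that $|\mathcal T\cap[x-t,x+t]|\ge t/6$ for $x\in\mathcal T$ and $0<t\le1$. Let $\delta$ be the length of the tooth containing $x$, with $\delta=0$ if $x=\ell$. If $t\le4\delta$, that tooth alone contributes at least $t/4$.

If $t>4\delta$, then $I=[x-t,x]\subset[0,\ell]$. The gap just before the tooth containing $x$ has length at most $2\delta$. Every other gap meeting $I$ is followed by a tooth that lies in $I$ and has at least half its length. Hence $t-|\mathcal T\cap I|\le2|\mathcal T\cap I|+2\delta$, which gives $|\mathcal T\cap I|\ge t/6$.

\emph{Step 3: the lower bound on $\Lambda$.} For small $h$, choose $j$ with $2\Gamma h\le2^{-j}<4\Gamma h$. Let $x$ be the right end of a tooth of generation $j$. Every point $(x,y)$ with $1/2\le y\le1$ satisfies the hypothesis of Lemma \ref{l4}, with a disc in the adjacent gap. At least $N_j/(2h)$ such points can be chosen at mutual distances at least $h$. By \eqref{om},
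\[
\Lambda(h)\ge ch^32^j\omega(2^{-j})\ge ch^34^jh\omega(h)\ge ch^2\omega(h).
\]

\emph{Step 4: the upper bound on $\Lambda$.} Choose $J$ with $2^{-J-1}<h\le2^{-J}$. For $0\le y\le1$, let $f_j(x,y)$ equal $1/2$ when $x$ is in a tooth of generation $j$ and $-1/2$ when $x$ is in a gap of generation $j$. Let $f_j=0$ elsewhere. Write $1_D=f_*+\sum_{j>J}f_j$ almost everywhere.

The function $f_*$ is bounded, and it is locally constant outside at most $C\sum_{j\le J}N_j$ line segments of bounded length. Since $\int\psi=0$, the function $\Psi_hf_*$ vanishes at distance more than $h$ from these segments. By \eqref{om} and $\vartheta<1$,
\[
\|\Psi_hf_*\|_2^2\le Ch\sum_{j\le J}N_j\le Ch\,\omega(h)\sum_{j\le J}2^j(2^{-j}/h)^\vartheta\le C\omega(h).
\]

For $j>J$, the function $f_j$ has zero integral in $x$ over each cell. So $f_j=\partial_xG_j$, where $|G_j|\le2^{-j}$ and $G_j$ is supported on a rectangle of area
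\[
2^{1-j}N_j\le4\omega(2^{-j})\le4\cdot2^jh\,\omega(h).
\]
Integration by parts and Young's inequality give
\[
\|\Psi_hf_j\|_2\le Ch^{-1}\|G_j\|_2\le C(2^{-j}/h)^{1/2}\omega(h)^{1/2}.
\]
The sum over $j>J$ is at most $C\omega(h)^{1/2}$. Now \eqref{LP} yields $\Lambda(h)\le Ch^2\omega(h)$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{c1}}

If $\xi_n/\xi_F=O_p(1)$, Theorem \ref{t1} gives $(1-\check\tau)^2=O_p(r_n/\xi_n)$. Since $r_n=o(n^{1/2})$, sufficiency in (i) follows. In (iii), Theorem \ref{t4}(i) forces $\liminf r_n/\xi_n=0$, which proves the claim. For (ii), take the design of Theorem \ref{t4}(ii) and apply \eqref{low} with $p$ large.

For necessity in (i), choose $n_1<n_2<\cdots$ with $\xi_{n_i}\le4^{-i}n_i^{1/2}$. Define
\[
a(x)=\sum_{i\ge1}2^{-i}n_i^{1/2}\min\{(x/n_i)^{2/3},(x/n_i)^{9/20}\}.
\]
The series converges and defines a rate function. Its $i$th term has norm at most $C2^{-i}$ in $L^2(x^{-2}dx)$, by the substitution $x=n_iy$. Hence $\sum_n\{a(n)/n\}^2<\infty$.

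The design given by Theorem \ref{t4}(ii) has $r_{n_i}\ge ca(n_i)\ge c2^i\xi_{n_i}$. By Theorem \ref{t2}, $\check\tau$ does not tend to one in model \eqref{ex} on this design. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t5}}

Use the notation of the proof of Theorem \ref{t2}. By Theorem \ref{t3}, $\Lambda(h)\asymp h^3$. Then \eqref{cvopt} and \eqref{R12} give
\[
h_1\asymp(p/n)^{1/5},\qquad h_2\asymp n^{-1/5},\qquad \|F_2\|^2\le Cn^{2/5},
\]
with constants that do not depend on $p$. Take $p$ so large that $h_2\le h_1$.

Remove the four corner squares of side $h_1$. At each remaining point, the reflection symmetry of $k$ makes $d_{h_1}$ and $d_{h_2}$ nonnegative multiples of the inward normal of the nearest side. Within distance $h_2/\Gamma$ of that side, their lengths are at least $ch_1$ and $ch_2$, by Lemma \ref{l4}. On the corner squares, $|d_{h_1}\T d_{h_2}|\le h_1h_2$. Since $v(h_1,h_2)\ge0$, for large $n$,
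\[
\langle F_1,F_2\rangle\ge n(ch_1h_2^2-4h_1^3h_2)\ge cp^{1/5}n^{2/5}.
\]
For large $p$ this exceeds $\xi_n+\|F_2\|^2$. Then $\tau^*<0$ by \eqref{star}, so $\check\tau\pto0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t6}}

(i) By \eqref{R} and Theorem \ref{t3},
\begin{align*}
R_1(h_1)&=n\Lambda(h_1)+pv(h_1)\asymp n^{5/8},\\
R_2(h_2)&=n^{3/5}+n\Lambda(h_2)+(p-1)v(h_2)\asymp n^{3/5}.
\end{align*}
Also $\rho_n\asymp n^{5/8}$. By Lemma \ref{l2}, both criteria equal $\|\epsilon\|^2+\tau(w)^2R_1(h_1)+o_p(n^{5/8})$ uniformly in $w$. Their minimizers therefore satisfy $\tau\pto0$.

(ii) Suppose that $\beta_3,\dots,\beta_{p-1}$ have been chosen. By (i), there is an integer $n_p\ge e^p$, larger than all earlier ones, such that
\[
\Pr\{\tau(\widehat w)+\tau(\widetilde w)>1/p\}<1/p
\]
when $n=n_p$ and $\beta_p=n_p^{-1/5}$. Fix this value of $\beta_p$ and continue. Put $p(n)=p$ for $n_p\le n<n_{p+1}$. Both weights then tend to zero in probability along $(n_p)$.

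It remains to check ZLL's conditions in the two versions. The density is constant, the coefficients are affine with uniformly bounded derivatives, $|x_{ij}|=1$ and $C_X=I$. This gives their Conditions 3, 4 and 9. Their Conditions 5 and 6 hold by the choice of kernel and bandwidths. The sum $\sum_{j\ge3}\beta_j$ is bounded, so the $\mu^*_{(m)i}$ are uniformly bounded and Condition 10 holds. Finally, $\xi_F\ge n^{3/5}$, $M=2$ and $p=O(\log n)$. Hence
\[
n^{1/2}+Mp^4+Mp^2\underline h^{-2}+nMp^2\bar h^4=O(n^{1/2}\log^2n)=o(\xi_F),
\]
which is their Condition 11. \qed

\end{document}
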